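# The Price of a Misspecified Microfoundation in Reverse Causal Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In reverse causal performative prediction, agents respond to a deployed model by choosing one of $K$ actions at a random private cost. Regret guarantees for this model have required two actions and a smooth cost distribution. We treat any $K$, any model class and any cost distribution, and we measure the learner's prior knowledge by one inequality: the true cost law gives each box at most $\Lambda$ times its probability under a reference law, plus $\tau$. For $K\ge3$, the minimax regret over $M$ deployments is
$$\min\{M,\ \Lambda^{1/3}M^{2/3}+\tau M\}$$
up to a factor $M^{o(1)}$. The upper bound needs no smoothness and no observation of the actions. Some prior knowledge is necessary for an exponent free of $K$: without it, the regret is at least of order $M^{(K+2)/(K+4)}$, even when actions are observed.

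## 1 Introduction

When an employer changes its screening rule, workers change the training they acquire. To anticipate this, the employer can posit a *microfoundation*, a model of how workers weigh benefits against costs. That model will be wrong, and correcting it requires deploying rules that may perform badly. We ask how much the correction costs.

We work in the reverse causal framework of Bracale et al. (2025). An agent facing a model $\theta$ takes the action
$$A=\operatorname*{argmax}_{a\in\mathcal A}\ \mathsf B_a(\theta)-C_a, \tag{1}$$
where the benefits $\mathsf B_a$ are known and the cost vector $\mathbf C$ has an unknown law $\nu$. The data depend on $\theta$ only through $A$. Bracale et al. give an estimator of the distribution map for finite $\mathcal A$, but their convergence, design and regret theorems concern two actions.

With $K$ actions, the choice probabilities are distribution functions in $K-1$ variables. The learner can evaluate them only at benefit vectors that some model produces. To keep regret small, it must also stay among nearly optimal models. The accessible set can therefore be thin and irregular, and need not contain a grid.

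Our contributions are the following.

1. In Sections 3 and 4 we construct, inside any set of models, a small design whose induced distributions approximately span all the others, with small coefficients.
2. In Section 5 we use it to obtain regret $M^{o(1)}(\Lambda^{1/3}M^{2/3}+\tau M)$ for every fixed $K$.
3. We prove a matching lower bound for every $K\ge3$. It persists when actions are observed, over a range of exponents that approaches the whole range as $K$ grows.
4. With no reference law, we prove the lower bound $M^{(K+2)/(K+4)}$. Three actions already force $M^{5/7}$.

### 1.1 Related work

Performative prediction was introduced by Perdomo et al. (2020). For Lipschitz distribution maps, Jagadeesan et al. (2022) obtain regret $M^{(d_0+1)/(d_0+2)}$, where $d_0$ is a zooming dimension. Lin and Zrnic (2024) analyze plug-in optimization, whose error includes a misspecification term that more data do not remove. Bracale et al. (2024) estimate agents' costs in strategic prediction. For two actions and a $\beta$-smooth cost distribution, Bracale et al. (2025) obtain regret $M^{(2\beta+1)/(3\beta+1)}$, which is $M^{3/4}$ at $\beta=1$.

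The exponent $2/3$ is familiar from single-item pricing (Kleinberg and Leighton, 2003). The closest multivariate result is due to Castiglioni, Lunghi and Marchesi (2026). They learn a distribution function to accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-3})$ one-bit queries and deduce regret $\widetilde O(M^{3/4})$ for fixed-price mechanisms. They need no reference law, but their learner may query a full grid. Theorem 5(c) shows that no such guarantee extends to general model classes. Like them, we decompose orthants into boxes, as in range searching (Bentley and Maurer, 1980).

This decomposition gives a misspecified linear bandit. With $k$ general features, approximation errors are amplified by about $\sqrt k$ (Lattimore et al., 2020; see also Bhaskara et al., 2023). Even at $\tau=0$, that theory gives only $\Lambda^{1/2}M^{3/4}$ here. We avoid the loss by proving an analogue, for sparse vectors, of the graph spanner theorem of Althöfer et al. (1993). The sparsity is in the features, whereas Dong and Yang (2023) study a sparse parameter.

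## 2 Reverse causal performative prediction

Let $\mathcal A=[K]$ and $d=K-1$, and break ties in (1) by the smallest index. The model class $\Theta$ and the benefits $\mathsf B:\Theta\to\mathbb R^K$ are arbitrary. In probabilistic statements we take $\Theta$ countable, only to ensure measurability. Write $\mathcal D_A(\theta)=(\mathcal D_a(\theta))_{a}$ for the law of the action. The data $Z$ have law
$$\mathcal D(\theta)=\sum_a\mathcal D_a(\theta)\,\mathcal D(Z\mid A=a).$$
The learner sees $Z$, which may or may not reveal $A$.

**Example (Coate–Loury model with several skills).** Extending Coate and Loury (1993), let a worker choose among $K$ training programs whose costs may be arbitrarily dependent. The benefit $\mathsf B_a(\theta)$ is the wage times the probability that rule $\theta$ hires a graduate of program $a$. The employer cannot vary these benefits separately. Threshold rules, for instance, trace only a curve in $\mathbb R^K$.

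### 2.1 Performative risk and feedback

For a loss $\ell\in[0,1]$, let $\mathrm{PR}(\theta)=\mathbb E_{\mathcal D(\theta)}\ell(\theta;Z)$. In each round the learner deploys a model $\theta_t$ and observes a fresh draw from $\mathcal D(\theta_t)$. Its regret is
$$\mathrm{Reg}(M)=\sum_{t\le M}\Big(\mathrm{PR}(\theta_t)-\inf_\theta\mathrm{PR}(\theta)\Big).$$

**Assumption 1.** From $n$ draws of any $\mathcal D(\theta')$, the learner can compute a function $\widehat R$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_\theta\big|\widehat R(\theta)-\mathbb E_{\mathcal D(\theta')}\ell(\theta;Z)\big|\le\kappa\sqrt{\log(2/\delta)/n}.$$

This is automatic, with $\kappa$ depending only on $K$, when $\mathcal D(Z\mid A)$ is known, as in Bracale et al. (2025). Indeed, all the vectors $(\mathbb E[\ell(\theta;Z)\mid A=a])_a$ are combinations of at most $K$ of them, with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). Hoeffding's inequality for those $K$ losses then suffices. If $\mathcal D(Z\mid A)$ is unknown, the assumption holds for loss classes with Rademacher complexity $O(n^{-1/2})$.

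### 2.2 Misspecified microfoundations

Let $\mathbf L_a\mathbf C=(C_a-C_{a'})_{a'\ne a}\in\mathbb R^d$. A *box* is a product of intervals of any kind.

**Assumption 2.** The learner knows a cost law $\nu_0$ and numbers $\Lambda\ge1$, $\tau\in[0,1]$ such that, for every action $a$ and box $Q$,
$$\nu(\mathbf L_a\mathbf C\in Q)\le\Lambda\,\nu_0(\mathbf L_a\mathbf C\in Q)+\tau .$$

Both laws may have atoms or be singular. Here are three instances.

- **Bounded likelihood ratio.** If $d\nu/d\nu_0\le\Lambda$, take $\tau=0$. This covers all bounded densities on a known cube. Trusting $\nu_0$ can incur linear regret already at $\Lambda=2$.
- **Moment bounds.** If $\|d\nu/d\nu_0\|_{L^q(\nu_0)}\le b$, then every $\Lambda$ is admissible with $\tau=\min\{1,b^q\Lambda^{1-q}\}$, by Markov's inequality.
- **A small survey.** Let $\nu$ be arbitrary and let $\nu_0$ be the empirical law of $n_0$ sampled cost vectors. With probability $1-1/M$ one may take $\Lambda=2$ and $\tau=O_K(\log(n_0M)/n_0)$. This is the relative deviation bound for VC classes (Boucheron et al., 2005, Theorem 5.1).

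## 3 Learning the distribution of agents' actions

An agent chooses $a$ exactly when $\mathbf L_a\mathbf C$ lies in an orthant determined by $\mathsf B(\theta)$. The reference law lets us cut every orthant into boundedly many boxes, each of which is either on a short list or has small probability.

**Lemma 1.** *Fix integers $L\ge1$ and $J\ge2$, and put $s=K(L+1)^d$ and $k=KL^dJ^{L+d}$. There is a map $\phi:\Theta\to\{0,1\}^k$, depending only on $\mathsf B,\nu_0,L,J$, such that each $\phi(\theta)$ has at most $s$ ones. For every $\nu$ satisfying Assumption 2, there is a matrix $V_\nu$ with*
$$\sup_\theta\|\mathcal D_A(\theta)-V_\nu\phi(\theta)\|_1\le s(\Lambda J^{-L}+\tau).$$

The sparsity $s$ stays fixed as $J$ grows. All proofs are in the supplement.

## 4 Optimal design for deploying models under multiple actions

The following proposition is the main technical step.

**Proposition 2.** *For all $s$ and $\eta>0$ there is $\mathsf C$ with the following property. Every nonempty set of vectors in $\{0,1\}^k$ with at most $s$ ones each has a subset of size at most $\mathsf Ck^{1+\eta}$ that spans all its members, with coefficient vectors of $\ell_1$ norm at most $\mathsf Ck^\eta$.*

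Together with Lemma 1, it gives a linear representation of the distribution map. For measures, $\|\cdot\|_1$ denotes the total variation norm.

**Theorem 3.** *For every $\eta>0$ there is $\mathsf C=\mathsf C(K,\eta)\ge1$ such that the following holds. For every nonempty $\Theta'\subseteq\Theta$ and integer $n\ge1$, there are models $\theta^1,\dots,\theta^r\in\Theta'$ and weights $\lambda:\Theta'\to\mathbb R^r$ with*
$$1\le r\le\mathsf Cn^{1+\eta},\qquad\|\lambda(\theta)\|_1\le\mathsf Cn^\eta ,$$
*such that, under Assumption 2,*
$$\sup_{\theta\in\Theta'}\Big\|\mathcal D(\theta)-\sum_{i\le r}\lambda_i(\theta)\,\mathcal D(\theta^i)\Big\|_1\le\mathsf Cn^\eta\Big(\frac\Lambda n+\tau\Big).$$
*The models and weights depend on neither $\nu$ nor $\mathcal D(Z\mid A)$.*

The design lies inside $\Theta'$, so the learner can explore using only models that are still candidates for the optimum. It never needs to identify the costs or the actions.

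## 5 Regret analysis on performative risk

We combine Theorem 3 with standard phased elimination (see Lattimore et al., 2020).

**Algorithm 1.** Given $\eta>0$, set $\Theta_1=\Theta$, $W=\mathsf C(K,\eta)(3M^2)^\eta$ and
$$w_j=W\Big(2^{-j}\big(1+\kappa\sqrt{\log(2M^2)}\big)+\tau\Big).$$
For episodes $j=1,2,\dots$, until $M$ rounds have elapsed:

1. Take the design of Theorem 3 for $\Theta_j$ and $n=\lceil2^j\Lambda\rceil$.
2. Deploy each $\theta^i$ for $4^j$ rounds, and form $\widehat R_i$ as in Assumption 1.
3. Put $\widehat{\mathrm{PR}}(\theta)=\sum_i\lambda_i(\theta)\widehat R_i(\theta)$.
4. Let $\Theta_{j+1}=\{\theta\in\Theta_j:\widehat{\mathrm{PR}}(\theta)\le\inf_{\Theta_j}\widehat{\mathrm{PR}}+3w_j\}$.

Write
$$\mathcal R=\Lambda^{1/3}M^{2/3}+\tau M .$$

**Theorem 4.** *Let $\eta>0$. Under Assumptions 1 and 2, Algorithm 1 with parameter $\eta/5$ satisfies*
$$\mathbb E\,\mathrm{Reg}(M)\le\mathsf C(K,\kappa,\eta)\,M^\eta\,\mathcal R .$$

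In the lower bounds, an *instance* consists of a finite model class, benefits, a loss, the law $\mathcal D(Z\mid A)$ and, where relevant, $\nu_0$. The learner knows all of these.

**Theorem 5.** *Let $\Lambda\ge2$, $\tau\in[0,1]$ and $m=\lfloor K/2\rfloor$, and let $M$ be large enough in terms of $K$. There is $c=c(K)>0$ such that, in each case below, there is an instance on which every algorithm has the stated expected regret for some admissible $\nu$.*

*(a) For $K\ge3$, under Assumption 2: at least $c\min\{\mathcal R,M\}$.*

*(b) For $K\ge2$, under Assumption 2, with $Z=A$: at least $c\min\{\mathcal R,M^{(m+1)/(m+2)}\}$.*

*(c) For $K\ge2$, with $\nu$ unrestricted and $Z=A$: at least $cM^{(K+2)/(K+4)}$.*

Theorems 4 and 5(a) give the minimax rate stated in the abstract. Parts (b) and (c) must overcome the fact that an observed choice usually carries information about many models. Their proofs rearrange the population so that its aggregate behavior changes at exactly one model.

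**Corollary 6.** *Fix $q\in(1,\infty)$ and $b\ge3$. For $K\ge3$, the minimax regret over the class $\|d\nu/d\nu_0\|_{L^q(\nu_0)}\le b$, on the worst instance, is*
$$M^{\frac{2q-1}{3q-2}+o(1)}.$$
*The same holds with observed actions whenever $\lfloor K/2\rfloor\ge q/(q-1)$.*

Thus a bounded likelihood ratio gives exponent $2/3$, a bounded $\chi^2$ divergence gives $3/4$, and the exponent tends to $1$ as $q\downarrow1$.

**Remark.** By Section 2.2, surveying the costs of $M^{1/3}$ agents gives regret $M^{2/3+o(1)}$ for every cost law. Plugging in the survey alone gives the bound $M^{5/6}$, and deployments alone cannot beat $M^{(K+2)/(K+4)}$.

## 6 Conclusions

A microfoundation that understates no probability by more than a constant factor gives regret exponent $2/3$ for every finite action space and every model class. Theorems 4 and 5 determine how this guarantee degrades as the microfoundation gets worse.

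The results have limits. Our constants grow very quickly with $K$ and $1/\eta$, and the algorithm takes $\Lambda$ and $\tau$ as inputs. We do not know whether $M^{o(1)}$ can be made polylogarithmic. We also do not determine the exact exponent for observed actions with no reference law, where Theorem 5(c) is only a lower bound.

# Supplementary Materials

## A Proof of Proposition 2

The notation in this section is local. We prove the following statement.

**Proposition 7.** *Fix $s\ge2$, $p\ge2$ and $\gamma\in(0,1)$, and let $N\ge N_0(s,p,\gamma)$. Let $(a_x)_{x\in X}$ be $N$ vectors in $\mathbb R^k$, each with at most $s$ nonzero entries. Then some $x\in X$ satisfies*
$$|\langle a_x,\xi\rangle|^{2p}\le kN^{\gamma-1}\sum_{y\in X}|\langle a_y,\xi\rangle|^{2p}\qquad\text{for all }\xi\in\mathbb R^k. \tag{2}$$

*Proof of Proposition 2.* We may assume $s\ge2$. Take $N=\max\{N_0,\lceil(2k)^{1/(1-\gamma)}\rceil\}$, so that $kN^{\gamma-1}\le1/2$. Say that a list *covers* a vector if it spans the vector with coefficients of $\ell_1$ norm at most $N^{1/(2p)}$.

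Inequality (2) gives $|\langle a_x,\xi\rangle|\le N^{1/(2p)}\max_{y\ne x}|\langle a_y,\xi\rangle|$ for all $\xi$. By separation, every list of $N$ sparse vectors has an entry covered by the others. Hence, in a list of $2N$, fewer than $N$ entries fail to be covered by the others.

Draw $2N$ independent uniform elements from the vectors not yet covered. By symmetry, the first $2N-1$ cover the last with probability at least $1/2$. So some list of $2N-1$ covers half of the remaining vectors. There are at most $(k+1)^s$ vectors, so $O(s\log(k+1))$ such lists cover all of them. Choose $\gamma$ small and $p$ large. ∎

The proof of Proposition 7 splits $X$ into nested expanding clusters, in the spirit of Arora et al. (2015). It attaches a low-rank correction to each cluster, organized by subsets of coordinates as in the Faddeev–Yakubovsky equations of many-body scattering. It then rescales the vectors so that no correction concentrates on a few points, an idea related to Forster (2002).

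**Parameters.** Write $a_x=\sum_{i\le s}a_{x,i}e_{h_i(x)}$ with $h_i:X\to[k]$. An *$i$-fiber* of a subset of $X$ is a nonempty level set of $h_i$ in that subset. The letters $H,H',S,U$ denote nonempty subsets of $[s]$. Fix a total order $\prec$ on these sets that extends strict inclusion.

Let $\zeta_{[s]}=\gamma/(212p)$, and choose the other $\zeta_S>0$ so that $200\zeta_H\le\zeta_S^3$ whenever $H\prec S$. Put
$$R_S=N^{\zeta_S},\qquad T_S=N^{\zeta_S^3},\qquad R=R_{[s]}.$$
Then $T_S\le R_S^{1/4}$, and $R_H^{200}\le T_S$ for $H\prec S$. We take $N$ so large that every $T_S$ exceeds any required constant depending on $s,p,\gamma$.

### A.1 Expanding clusters

**Lemma 8.** *There are a nonempty $Y\subseteq X$ and partitions $\mathcal Q_S$ of $Y$ with these properties.*

1. *$\mathcal Q_{\{i\}}$ consists of the $i$-fibers of $Y$, and $\mathcal Q_H$ refines $\mathcal Q_S$ when $H\subseteq S$.*
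2. *Every fiber has at least $N/(kR^2)$ points.*
3. *Let $|S|\ge2$, let $\mu$ be the uniform law on a class $\Omega\in\mathcal Q_S$, and let $A\subseteq\Omega$. If $A^i$ is the union of the $i$-fibers meeting $A$, then*
$$\mu(A)\le T_S\Big(\sum_{i\in S}\mu(A^i)\Big)^{1+\zeta_S}.$$

*Proof.* Process the sets $S$ with $|S|\ge2$ in decreasing order. Let $X'$ be the current ground set, initially $X$. Put $\zeta=\zeta_S$ and $\operatorname{vol}(A)=\sum_{i\in S}|A^i|$, with fibers taken in $X'$.

While at least half of $X'$ remains, choose a nonempty subset $\Omega$ of the remainder that maximizes $|\Omega|/\operatorname{vol}(\Omega)^{1+\zeta}$. Call it a cluster, and delete $\bigcup_{i\in S}\Omega^i$ from the remainder. Comparing $\Omega$ with the whole remainder gives $|\Omega|\ge\operatorname{vol}(\Omega)/(2s^2R_S)$. Hence the union $Y_S$ of the clusters has at least $|X'|/(4s^2R_S)$ points. It becomes the next ground set.

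Different clusters share no $i$-fiber with $i\in S$. Each cluster is connected through such fibers, since otherwise one component would have a larger ratio. Consequently, a later cluster for $H\subset S$ lies inside one cluster for $S$.

If an $i$-fiber $B$ of $X'$ with $i\in S$ meets $\Omega$, then $|B\cap\Omega|/|\Omega|\ge|B|/\operatorname{vol}(\Omega)$. Otherwise $\Omega\setminus B$ would have a larger ratio. So for $A\subseteq\Omega$, maximality gives
$$\frac{|A|}{|\Omega|}\le\Big(\frac{\operatorname{vol}(A)}{\operatorname{vol}(\Omega)}\Big)^{1+\zeta}\le\Big(\sum_{i\in S}\frac{|A^i\cap\Omega|}{|\Omega|}\Big)^{1+\zeta}. \tag{3}$$

Let $Y_*$ be the last ground set, and put $D_S=s2^{s+1}|Y_S|/|Y_*|$. The size bounds above give $D_S\le T_S^{1/2}$ and $|Y_*|\ge4sN/R^2$.

Now repeatedly delete from $Y_*$ any fiber whose current size is below $|Y_*|/(4sk)$, or below $1/D_S$ times its size in some $Y_S$. The first rule removes at most $|Y_*|/4$ points in total, and the second at most $|Y_*|/2$. Let $Y$ be what remains, and let $\mathcal Q_S$ consist of the nonempty traces of the clusters on $Y$.

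Properties 1 and 2 hold by construction. Each surviving fiber keeps at least a $1/D_S$ fraction of its size in $Y_S$. Property 3 therefore follows from (3), using $D_S^{1+\zeta}\le T_S$ and $|\Omega\cap Y|\le|\Omega|$. ∎

Let $E_S$ denote averaging over the classes of $\mathcal Q_S$. Norms $\|\cdot\|_q$ of scalar functions are taken with respect to uniform probability measure.

**Lemma 9.** *Let $H,H'$ be incomparable under inclusion, let $U=H\cup H'$, and let $2\le q\le1/\zeta_U$. Let $f\ge0$ be constant on the classes of $\mathcal Q_{H'}$. Then, on any union of classes of $\mathcal Q_U$,*
$$\|E_Hf\|_q\le T_U^{-3}\|f\|_q+R_U^{30}\|E_Uf\|_q .$$

*Proof.* By Minkowski's inequality it suffices to treat one class. We drop the subscript $U$. Let $A$ be a union of $\mathcal Q_H$-classes and $B$ a union of $\mathcal Q_{H'}$-classes. Lemma 8, applied to $A\cap B$, gives
$$\mu(A\cap B)\le s^2T\max\{\mu(A),\mu(B)\}^{1+\zeta}.$$
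Also $\mu(A\cap B)\le\min\{\mu(A),\mu(B)\}$. With $\beta=\zeta/(3q)$, these imply
$$\mu(A\cap B)\le s^2T\,\mu(A)^{1-1/q+\beta}\mu(B)^{1/q+\beta}. \tag{4}$$
To see this, let $e$ be the exponent of the smaller set in (4). Take the geometric mean of the two bounds with weights $1-e$ and $e$, and use $\zeta(1-e)\ge2\beta$.

Define $q'$ and $r$ by $1/q'=1-1/q$ and $1/r=1/q+\beta/2$. Let $g\ge0$ be constant on $\mathcal Q_H$-classes, and normalize so that $\|g\|_{q'}=\|f\|_r=1$. Integrating (4) over level sets and using Markov's inequality gives
$$\int gf\,d\mu\le s^2T\int_0^\infty\!\min\{1,t^{-1-q'\beta}\}\,dt\int_0^\infty\!\min\{1,t^{-1-r\beta/2}\}\,dt\le T^2 .$$
By duality and Hölder's inequality,
$$\|E_Hf\|_q\le T^2\|f\|_r\le T^2\|f\|_q^{1-\vartheta}\|f\|_1^{\vartheta},\qquad\vartheta=q'\beta/2\ge\zeta^2/6 .$$
If $\|f\|_1\le T^{-5/\vartheta}\|f\|_q$, the right side is at most $T^{-3}\|f\|_q$. Otherwise it is at most $T^{5/\vartheta}\|f\|_1\le N^{30\zeta}\|f\|_1$. ∎

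### A.2 Low-rank corrections

Fix $\delta>0$, weights $\sigma\in(0,1]^Y$ and a set $Z\subseteq Y$. No bound below depends on these choices. We work in the Euclidean space of functions $Y\to\mathbb R^{s+1}$, where $\mathbb R^{s+1}$ has basis $e_0,\dots,e_s$. For an $i$-fiber $B$, define
$$v_{i,B}(x)=\sigma_x(a_{x,i}e_0+\delta e_i)\,\mathbf 1\{x\in B\}.$$
These vectors are linearly independent. Let $\Pi_S$ be the orthogonal projection onto $V_S=\operatorname{span}\{v_{i,B}:i\in S,\ B\subseteq Z\}$. Define recursively
$$P_S=\Big(T_S^{-1}\Pi_S-\sum_{H\subsetneq S}P_H\Big)_+,\qquad G_S=\sum_{H\subseteq S}P_H, \tag{5}$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

By induction, these matrices are block diagonal over $\mathcal Q_S$ and vanish on $V_S^\perp$. They satisfy
$$0\preceq P_S\preceq I,\qquad T_S^{-1}\Pi_S\preceq G_S\preceq2^s\Pi_S .$$

For $x$ in a class $\Omega\in\mathcal Q_S$, let $w_\Omega$ be the restriction of a vector $w$ to $\Omega$, and let $P_S[x,x]$ be the diagonal block at $x$. Put
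$$\operatorname{lev}_S(x)=|\Omega|\operatorname{tr}P_S[x,x],\qquad f_S[w](x)=\frac{\langle w_\Omega,P_Sw_\Omega\rangle}{|\Omega|},\qquad g_S[w](x)=\frac{\langle w_\Omega,G_Sw_\Omega\rangle}{|\Omega|}.$$
Then $f_S[w]\le g_S[w]\le2^sE_S|w|^2$. Call $S$ *flat* if $\operatorname{lev}_S\le R_S^{103}$ everywhere. For flat $S$, Cauchy–Schwarz gives
$$|(P_Sw)(x)|^2\le R_S^{103}\,g_S[w](x). \tag{6}$$

**Lemma 10.** *Fix $\Omega\in\mathcal Q_S$ and $2\le q\le1/\zeta_S$. Let $\mathcal F$ consist either of all nonempty subsets of $S$ or, if $|S|\ge2$, of all nonempty proper subsets. Suppose that every $H\in\mathcal F$ is flat. For $w$ supported on $\Omega$, with norms taken on $\Omega$, put*
$$G=\sum_{H\in\mathcal F}P_H,\qquad\bar g[w]=\frac{\langle w,Gw\rangle}{|\Omega|},\qquad\Phi(w)=\max_{H\in\mathcal F}R_H^{105}\|g_H[w]\|_q .$$
*If $S\in\mathcal F$, then $\Phi(w)\le R_S\Phi(Gw)$. Otherwise, $\Phi(w)\le T_S\Phi(Gw)+R_S^{32}\bar g[w]$.*

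*Proof.* Let $H\in\mathcal F$. Since $G_H\preceq T_H^2G_H^3$, we have $g_H[w]\le T_H^2\,g_H[G_Hw]$. Substitute
$$G_Hw=Gw-\sum_{H'\in\mathcal F,\ H'\not\subseteq H}P_{H'}w$$
and use (6). This gives, pointwise,
$$g_H[w]\le4^sT_H^2\Big(g_H[Gw]+\sum_{H'\in\mathcal F,\ H'\not\subseteq H}R_{H'}^{103}E_Hg_{H'}[w]\Big).$$
Take norms and multiply by $R_H^{105}$. Note that $4^sT_H^2R_H^{105}\le T_U$ for every $U\succ H$.

If $H'\supsetneq H$, then $E_Hg_{H'}[w]=g_{H'}[w]$. The corresponding term is at most $T_{H'}R_{H'}^{-2}\Phi(w)$.

Otherwise $H$ and $H'$ are incomparable. With $U=H\cup H'$, Lemma 9 bounds the term by
$$T_U^{-1}\Phi(w)+R_U^{31}\|E_Ug_{H'}[w]\|_q .$$
If $U\in\mathcal F$, then $E_Ug_{H'}[w]\le g_U[w]$, so the last norm is at most $R_U^{-105}\Phi(w)$. If $U\notin\mathcal F$, then $U=S$ and the norm is at most $\bar g[w]$.

The coefficients of $\Phi(w)$ sum to at most $1/2$. Maximizing over $H$ and absorbing these terms gives
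$$\Phi(w)\le2\cdot4^s\max_{H\in\mathcal F}T_H^2\,\Phi(Gw)+2^{s+1}R_S^{31}\bar g[w]\,\mathbf 1\{S\notin\mathcal F\}.$$
Both claims follow. ∎

**Lemma 11.** *Suppose that all proper subsets of $S$ are flat. Then the block of $P_S$ on each $\Omega\in\mathcal Q_S$ has rank at most $R_S^{102}|Z\cap\Omega|/|\Omega|$. In particular,*
$$\sum_x\operatorname{lev}_S(x)\le R_S^{102}|Z|.$$

*Proof.* We use induction on $|S|$. For a singleton, the rank is one if $\Omega\subseteq Z$ and zero otherwise.

For $|S|\ge2$, apply Lemma 10 to the proper subsets of $S$, with $q=1/\zeta_S$. The matrix $G$ has range $V_S$. Hence the range $\mathcal W$ of the block of $P_S$ is spanned by eigenvectors of $G$ with eigenvalues in $(0,1/T_S)$. For $w\in\mathcal W$ we have $\bar g[G^jw]\le T_S^{-2j}\bar g[w]$ and $T_S^j\Phi(G^jw)\to0$. Iterating Lemma 10 therefore gives
$$\Phi(w)\le R_S^{33}\,\bar g[w]\qquad(w\in\mathcal W). \tag{7}$$

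Suppose $r=\dim\mathcal W\ge1$. The quadratic form $\bar g=\sum_{H\subsetneq S}\|f_H[\cdot]\|_1$ is positive definite on $\mathcal W$. Let $w^1,\dots,w^r$ be orthonormal for it. Then some $H\subsetneq S$ and $x\in\Omega$ satisfy $\sum_jf_H[w^j](x)\ge r/2^s$.

By induction, the form $w\mapsto f_H[w](x)$ has rank at most $R_H^{102}\le T_S$. So some $w\in\mathcal W$ with $\bar g[w]=1$ satisfies
$$\frac r{2^sT_S}\le f_H[w](x)\le N^{1/q}\|g_H[w]\|_q\le R_S^{34}.$$
Thus $r\le R_S^{35}$.

Let $\rho=|Z\cap\Omega|/|\Omega|$. By induction, $Z$ occupies at least a $1/T_S$ fraction of every $\mathcal Q_H$-class on which $P_H\ne0$, for each $H\subsetneq S$. So each $f_H[w]$ is supported on at most a $T_S\rho$ fraction of $\Omega$. For $w\in\mathcal W$ with $\bar g[w]=1$, Cauchy–Schwarz and (7) give
$$1=\sum_{H\subsetneq S}\|f_H[w]\|_1\le2^s(T_S\rho)^{1/2}R_S^{33}.$$
Hence $1\le R_S^{67}\rho$, and $r\le R_S^{102}\rho$. The last claim follows because $P_S\preceq I$. ∎

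### A.3 Choosing the weights

We now indicate dependence on $Z$ by a superscript.

**Lemma 12.** *For every $\delta>0$ there is $\sigma\in(0,1]^Y$ such that, with $Z=Y$, every $S$ is flat.*

*Proof.* Suppose not, and put $b_S=R_S^{103}$. Choose positive numbers $m_S$ that strictly decrease along $\prec$. Let $\psi_S$ be continuous and nondecreasing, equal to $0$ on $[0,b_S/4]$ and to $m_S$ on $[b_S/2,\infty)$. For $y\in[0,\infty)^Y$, set $\sigma_x=e^{-y_x}$ and
$$F_x(y)=\max_S\psi_S\big(\operatorname{lev}^Y_S(x)\big).$$
The map $F$ is continuous, because the $v_{i,B}$ are linearly independent.

For $t>0$, consider the simplex $\{y\ge0:\sum_xy_x=t\}$. By Brouwer's theorem, some $y$ in it equals the Euclidean projection of $y+F(y)$ onto it. At this point, every $x$ with $y_x>0$ maximizes $F_x(y)$ over $x\in Y$.

Let $S$ be the first set for which $\max_x\operatorname{lev}_S^Y(x)>b_S/2$. It exists by our supposition, and $\max_xF_x(y)\ge m_S$. Therefore:

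- $\operatorname{lev}_H^Y\le b_H/2$ for every $H\prec S$;
- every $x$ with $y_x>0$ has $\operatorname{lev}_H^Y(x)>b_H/4$ for some $H\preceq S$.

Let $t\to\infty$ along a sequence on which $S$ is constant and $\sigma$ converges. The set $Z$ on which $\sigma_x\to0$ is nonempty.

The vectors $v_{i,B}$ with $B\not\subseteq Z$ converge to linearly independent vectors supported off $Z$. The vectors $(I-\Pi_H^Z)v_{i,B}$ have the same limits, and those with $i\in H$ span the range of the projection $\Pi_H^Y-\Pi_H^Z$. So this projection converges to one supported off $Z$.

The recursion (5) is uniformly continuous on bounded sets and respects the splitting of coordinates into $Z$ and $Y\setminus Z$. Hence
$$\operatorname{lev}_H^Y(x)-\operatorname{lev}_H^Z(x)\to0\qquad(x\in Z).$$
Also $\operatorname{lev}_H^Z=0$ off $Z$.

For large $t$, every $H\prec S$ is thus flat in the construction with $Z$, so Lemma 11 applies there to every $H\preceq S$. Moreover, each $x\in Z$ has $\operatorname{lev}_H^Z(x)\ge b_H/5$ for some $H\preceq S$. It follows that
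$$|Z|\le\sum_{H\preceq S}\frac5{b_H}\sum_x\operatorname{lev}_H^Z(x)\le\sum_H\frac{5|Z|}{R_H}<|Z|,$$
a contradiction. ∎

*Proof of Proposition 7.* Take $Z=Y$ and the weights of Lemma 12. Let $x$ maximize $\sigma_x$, and let $\Omega\in\mathcal Q_{[s]}$ contain $x$. Given $\xi$, let $v$ be the restriction to $\Omega$ of $\sum_{i,B}\xi_{h_i(B)}v_{i,B}$. For $y\in\Omega$,
$$|v(y)|^2=\sigma_y^2\Big(\langle a_y,\xi\rangle^2+\delta^2\sum_i\xi_{h_i(y)}^2\Big).$$

Since $v\in V_{[s]}$, we can write $v=G_{[s]}w$ with $w$ supported on $\Omega$. Lemma 10 with $q=p$ gives $\|g_H[w]\|_p\le R^{107}\big\||v|^2\big\|_p$ for every $H$. Inequality (6) gives $|v(x)|^2\le R^{104}\max_Hg_H[w](x)$. Each $g_H[w]$ is constant on a class around $x$ with at least $N/(kR^2)$ points. Therefore
$$|v(x)|^{2p}\le R^{211p+2}\,\frac kN\sum_{y\in\Omega}|v(y)|^{2p}\le kN^{\gamma-1}\sum_{y\in\Omega}|v(y)|^{2p}.$$

Divide by $\sigma_x^{2p}$ and use $\sigma_y\le\sigma_x$. The point $x$ does not depend on $\xi$. Letting $\delta\to0$ along a sequence on which $x$ is constant gives (2). ∎

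## B Proofs of the upper bounds

*Proof of Lemma 1.* Let $\mu$ be a measure on $\mathbb R^d$ with total mass $|\mu|\le1$. Call a box *light* if its mass is at most $J^{-L}$. A lower orthant is a product of open or closed lower half-lines.

We claim that there is a list of at most $(LJ)^dJ^L|\mu|$ boxes such that every lower orthant is a disjoint union of at most $(L+1)^d$ boxes, each listed or light. We use induction on $d$. For $d=0$, list the single point if it is not light. The case $\mu=0$ is trivial.

For $l\le L$, let $\Gamma_l$ be the set of quantiles of orders $i/J^l$, $0<i<J^l$, of the normalized first marginal of $\mu$. These sets are nested, and $\Gamma_0=\emptyset$. Each component of $\mathbb R\setminus\Gamma_L$ has marginal mass at most $J^{-L}$. Each component of $\mathbb R\setminus\Gamma_{l-1}$ contains fewer than $J$ points of $\Gamma_l$.

Given a lower half-line, let $t_l$ be its largest point in $\Gamma_l$, or $-\infty$ if there is none. The half-line is the disjoint union of the intervals $(t_{l-1},t_l]$, $1\le l\le L$, and a remainder inside one component of $\mathbb R\setminus\Gamma_L$. The remainder contributes one light box.

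A nonempty interval $(t_{l-1},t_l]$ starts at the left end of a component of $\mathbb R\setminus\Gamma_{l-1}$ and ends at a point of $\Gamma_l$ inside it. So every real number lies in at most $LJ$ of the possible intervals $I$. For each $I$, apply the induction hypothesis to $\mu(I\times\cdot)$ and multiply the resulting boxes by $I$. These measures have total mass at most $LJ|\mu|$, which proves the claim.

For each action $a$, apply the claim to the law of $\mathbf L_a\mathbf C$ under $\nu_0$. Let $\phi(\theta)$ indicate the listed boxes used by the $K$ choice orthants at $\theta$, padded with zeros to length $k$. In row $a$ of $V_\nu$, put the $\nu$-probabilities of the boxes listed for $a$. At most $s$ light boxes are omitted, and each has $\nu$-probability at most $\Lambda J^{-L}+\tau$. ∎

*Proof of Theorem 3.* Choose $L$ and $\eta'>0$ with $(1+d/L)(1+\eta')\le1+\eta$, and take $J=\lfloor n^{1/L}\rfloor+1$. Then $k=O(n^{1+d/L})$ in Lemma 1.

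Apply Proposition 2 to $\phi(\Theta')$ with exponent $\eta'$. This gives $\phi(\theta)=\sum_i\lambda_i(\theta)\phi(\theta^i)$, with the required bounds on $r$ and $\lambda$. By Lemma 1,
$$\Big\|\mathcal D_A(\theta)-\sum_i\lambda_i(\theta)\mathcal D_A(\theta^i)\Big\|_1\le(1+\|\lambda(\theta)\|_1)\,s\,(\Lambda/n+\tau).$$
Applying the kernel $\mathcal D(Z\mid A)$ does not increase this norm. ∎

*Proof of Theorem 4.* We may assume $\Lambda\le M$, since otherwise $\mathcal R\ge M$. If episode $j$ starts, then $4^{j-1}\le M$, so $\lceil2^j\Lambda\rceil\le3M^2$. The episode therefore lasts at most $2W\Lambda8^j$ rounds, and its weights have $\ell_1$ norm at most $W$.

There are at most $M$ completed batches of deployments. Apply Assumption 1 to each, conditionally on the past, with $\delta=M^{-2}$. By Theorem 3, with probability at least $1-1/M$, every completed episode satisfies
$$\sup_{\Theta_j}|\widehat{\mathrm{PR}}-\mathrm{PR}|\le w_j .$$

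On this event, every model in $\Theta_j$ within $w_j$ of the optimal risk survives. By induction, $\inf_{\Theta_j}\mathrm{PR}=\inf_\Theta\mathrm{PR}$ for all $j$. Every survivor is within $5w_j$ of the optimal risk. Since $w_{j-1}\le2w_j$ and $w_1\ge1/2$, each round of episode $j$ costs at most $10w_j$.

Put $\varepsilon=(\Lambda/M)^{1/3}$. Separating the episodes with $2^{-j}>\varepsilon$ from the others gives
$$\mathbb E\,\mathrm{Reg}(M)\le1+10W\big(1+\kappa\sqrt{\log(2M^2)}\big)\Big(\tau M+\varepsilon M+\sum_{j:\,2^{-j}>\varepsilon}2W\Lambda4^j\Big).$$
The last sum is at most $3W\Lambda\varepsilon^{-2}=3W\varepsilon M$. Finally, $\varepsilon M=\Lambda^{1/3}M^{2/3}$ and $W^2=O(M^{4\eta/5})$. ∎

## C Proofs of the lower bounds

Constants in this section depend only on $K$. A *type* is a cost vector. The *aggregate choice* of a finitely supported signed measure on types is the corresponding weighted sum of the vectors $e_A\in\mathbb R^K$.

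**Lemma 13.** *Let $K\ge2$, and let $n$ be a positive integer that is a perfect square if $K$ is odd. There are a class $\Theta$ of $n^{K/2}$ models, benefits, a set $\mathcal T$ of at most $\mathsf Cn$ types, and signed measures $(\mu_z)_{z\in\Theta}$ such that:*

1. *the aggregate choice of $\mu_z$ at $\theta$ is $(e_1-e_2)\mathbf 1\{\theta=z\}$;*
2. *$\mu_z\ge-\mathsf C\mathbf 1_{\mathcal T}$;*
3. *if $K$ is even, the positive part $\mu_z^+$ has mass at most $K$.*

*Proof.* **Gates.** Let $\rho=1/(3n)$ and $g=\lfloor K/2\rfloor-1$. A model consists of gate coordinates $\theta_1,\dots,\theta_g\in[n]$ and one or two core coordinates. For $k\le g$, there are actions $\mathrm L_k$ and $\mathrm R_k$ with net utilities
$$\rho^k(l_k-\theta_k)\qquad\text{and}\qquad\rho^k(\theta_k-r_k).$$
Here $l_k\le r_k$ lie in $\{\frac12,\frac32,\dots,n+\frac12\}$ and are part of the type. These utilities have the form (1). The remaining two or three *core* actions will have net utilities of absolute value at most $\rho^g/3$.

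By the separation of scales, the agent stops at the first gate $k$ with $\theta_k\notin(l_k,r_k)$. It chooses $\mathrm L_k$ if $\theta_k<l_k$ and $\mathrm R_k$ if $\theta_k>r_k$. If it passes every gate, it chooses the best core action. Call the gate $(\frac12,n+\frac12)$ *open*. Let $T_{k,t}$ be a type whose gates before $k$ are open and whose $k$th gate is $(t,t)$. Put all the $T_{k,t}$ in $\mathcal T$.

Fix gate coordinates $z_1,\dots,z_g$, and let $S$ be a type whose first $k$ gates are open. Form $S^<,S^=,S^>$ by replacing its $k$th gate with, respectively,
$$(\tfrac12,z_k-\tfrac12),\qquad(z_k-\tfrac12,z_k+\tfrac12),\qquad(z_k+\tfrac12,n+\tfrac12).$$
At every model, the populations
$$\{S,\ T_{k,z_k-1/2},\ T_{k,z_k+1/2}\}\qquad\text{and}\qquad\{S^<,\ S^=,\ S^>\}$$
make the same choices. In both, one agent chooses as $S$ does. The other two choose $\mathrm L_k,\mathrm L_k$ if $\theta_k<z_k$, choose $\mathrm L_k,\mathrm R_k$ if $\theta_k=z_k$, and choose $\mathrm R_k,\mathrm R_k$ if $\theta_k>z_k$.

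Start from a type with all gates open, and make this exchange for $k=g,\dots,1$, each time continuing with $S^=$. We call this *localizing* the type. It consumes $2g$ members of $\mathcal T$ and changes no aggregate choice. It produces a type with the same core, which it reaches only when $\theta_k=z_k$ for all $k\le g$.

**Even $K$.** The core coordinate is $u\in[n]$. For a core type $i\in\{0,\dots,n\}$, actions $1$ and $2$ have net utilities $0$ and $\rho^{g+1}(u-i-\frac12)$. Put all these types, with open gates, in $\mathcal T$.

For a model $z$ with core coordinate $u_0$, localize the type $i=u_0-1$ and then change its core to $i=u_0$. This changes one choice, from $2$ to $1$, at $z$ only. Let $\mu_z$ be the final population minus the initial one. Each has $2g+1\le K$ members.

**Odd $K$.** Let $n=h^2$. The core coordinates range over the $n^{3/2}$ points of
$$\mathcal X=\{(u,v)\in[n]^2:u\equiv v\pmod h\}.$$
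For a core type $(i,j)\in\{0,\dots,n\}^2$, actions $1,2,3$ have net utilities
$$0,\qquad\rho^{g+2}(v-j-\tfrac12),\qquad\rho^{g+1}(i+\tfrac12-u).$$
The type chooses $3$ if $u\le i$. Otherwise it chooses $2$ if $v>j$, and $1$ if not. Put in $\mathcal T$, with open gates, the $O(n)$ types for which $i$ and $j$ are both multiples of $h$, or one of them lies in $\{0,n\}$.

For $\Delta:[n]^2\to\mathbb R$, extended by zero, define a signed measure on open-gate types by
$$\mu_\Delta(i,j)=\Delta(i+1,j+1)-\Delta(i+1,j)-\Delta(i,j+1)+\Delta(i,j).$$
By telescoping, its aggregate choice at $(u,v)$ is $\Delta(u,v)(e_2-e_1)$.

Let $(i_0,j_0)=(a_0h+t,\,c_0h+t)$ with $0\le a_0,c_0<h$ and $0\le t\le h$. We claim that some $\Delta$ vanishing on $\mathcal X$ satisfies
$$\mu_\Delta\ge\delta_{(i_0,j_0)}-4\cdot\mathbf 1_{\mathcal T}. \tag{8}$$
If $t\in\{0,h\}$, take $\Delta=0$. Otherwise write $u=ah+b$ and $v=ch+y$ with $b,y\in[h]$, and set
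$$\Delta(u,v)=\begin{cases}-\mathbf 1\{b\le t<y\}&\text{if }(a,c)=(a_0,c_0),\\ \mathbf 1\{b>t\}-\mathbf 1\{y>t\}&\text{if }a\le a_0,\ c\ge c_0,\ (a,c)\ne(a_0,c_0),\\ 0&\text{otherwise.}\end{cases}$$
This vanishes when $b=y$, and $\mu_\Delta\ge-4$ because $|\Delta|\le1$.

Suppose $i$ is not a multiple of $h$. On $v\in[n]$, the increment $\Delta(i+1,v)-\Delta(i,v)$ is either zero or $\mathbf 1\{v>c_0h\}$, except at $i=i_0$, where it is $\mathbf 1\{v>j_0\}$. Similarly, if $j$ is not a multiple of $h$, then $\Delta(u,j+1)-\Delta(u,j)$ is zero, $-\mathbf 1\{u\le(a_0+1)h\}$ or $-\mathbf 1\{u\le i_0\}$. All these functions are nondecreasing. Hence $\mu_\Delta\ge0$ off $\mathcal T$ and $\mu_\Delta(i_0,j_0)=1$, which proves (8).

Now let $z$ have core coordinates $(u_0,v_0)$. Use (8) twice to create the types $(u_0-1,v_0-1)$ and $(u_0,v_0)$ without changing any aggregate choice. Localize both, and then change their cores to $(u_0-1,v_0)$ and $(u_0,v_0-1)$. On core types, this last change is $\mu_\Delta$ for $\Delta=-\mathbf 1_{\{(u_0,v_0)\}}$. The total change $\mu_z$ therefore has properties 1 and 2. ∎

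*Proof of Theorem 5.* We reduce to the usual lower bound for $N$-armed bandits (Auer et al., 2002). Let $2\le N\le M$ and $\varepsilon=c_0\sqrt{N/M}$, where $c_0>0$ is small.

**The testing argument.** Suppose we have $N$ models and cost laws $\nu_*$ and $\nu_z=\nu_*+\varepsilon\mu_z$ with two properties. Under $\nu_*$, each value of $Z$ has probability at least $1/(2K)$ at every model. Under $\nu_z$, the law of $Z$ changes only at the model $z$, where mass $\varepsilon$ moves from one value to the value $1$.

Let $p_*(\theta)$ be the probability of $Z=1$ under $\nu_*$, and take
$$\ell(\theta;Z)=\tfrac12\big(1+p_*(\theta)-\mathbf 1\{Z=1\}\big).$$
Under $\nu_z$, the model $z$ beats every other model by $\varepsilon/2$.

Let $N_z$ count the deployments of $z$. The Kullback–Leibler divergence of the history under $\nu_*$ from that under $\nu_z$ is at most $8K\varepsilon^2\mathbb E_*N_z$. Pinsker's and Jensen's inequalities give
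$$\frac1N\sum_z\mathbb E_zN_z\le\frac MN+M\sqrt{4K\varepsilon^2M/N}\le\frac{3M}4 .$$
So the regret under some $\nu_z$ is at least $\varepsilon M/8=c_0\sqrt{NM}/8$.

**Hidden actions.** Use one gate with $n=N$, and one core action with net utility zero. Give any further actions prohibitive costs. Let $Z$ indicate the core action. Let $\nu_*$ be uniform on the open gate and the gate $(\frac12,\frac12)$, and let $\mu_z$ move unit mass from the latter to the gate $(z-\frac12,z+\frac12)$. The testing argument applies for every $N\le N_{\max}:=M$.

**Observed actions.** Use Lemma 13 with $Z=A$. Let $\nu_*$ put half its mass uniformly on $\mathcal T$, and half uniformly on $K$ types, one always choosing each action. Property 1 implies that $\mu_z$ has total mass zero. By property 2, $\nu_z$ is a probability law whenever $\varepsilon n\le2c_0$, provided $c_0$ is small.

For (c), let $n$ be the largest perfect square not exceeding $M^{2/(K+4)}$, and let $N=n^{K/2}$. Then $\varepsilon n\le c_0$, and $\sqrt{NM}$ has order $M^{(K+2)/(K+4)}$.

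For (b), use the construction with $2m$ actions, making any extra action prohibitively costly for its types. Take $n=\lceil N^{1/m}\rceil$ and keep any $N$ of the models. Then $\varepsilon n\le2c_0$ whenever $N\le N_{\max}:=M^{m/(m+2)}$.

**The reference law.** In (a) and (b), $\mu_z^+$ has mass at most $K$. Let $\alpha_z$ be its normalization, and put
$$\nu_0=\tfrac12\nu_*+\tfrac1{2N}\sum_z\alpha_z .$$
Then
$$\nu_z\le\nu_*+K\varepsilon\alpha_z\le2\max\{1,K\varepsilon N\}\,\nu_0. \tag{9}$$

Take $c_0\le1/(2K)$. If $N\le(\Lambda^2M)^{1/3}$, then (9) gives $\nu_z\le\Lambda\nu_0$. If $N\le\tau^2M$, it gives $\nu_z\le2\nu_0+\tau\alpha_z$. Assumption 2 holds in either case. Choosing
$$N=\Big\lfloor\min\big\{N_{\max},\ \max\{(\Lambda^2M)^{1/3},\tau^2M\}\big\}\Big\rfloor$$
proves (a) and (b). ∎

*Proof of Corollary 6.* For the upper bound, apply Theorem 4 with $\Lambda=M^{1/(3q-2)}$ and $\tau=\min\{1,b^q\Lambda^{1-q}\}$.

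For the lower bound, take $N=\lfloor M^{q/(3q-2)}\rfloor$ in the preceding proof. This is at most $M$, and it is at most $M^{m/(m+2)}$ when $m\ge q/(q-1)$. Since $d\alpha_z/d\nu_0\le2N$, inequality (9) gives
$$\|d\nu_z/d\nu_0\|_{L^q(\nu_0)}\le2+K\varepsilon(2N)^{1-1/q}\le3 .$$
The regret is therefore at least of order $\sqrt{NM}$, which has order $M^{(2q-1)/(3q-2)}$. ∎
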